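\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RL}{\operatorname{RL}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\title{Regularized Policies are Dynamics Robust:\\ Exact Planning and Dimension-Free Certificates for the Likelihood Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized policies in Reinforcement Learning (RL) are optimal against an adversary who chooses the reward. For an adversary who chooses the dynamics, the standard theory needs an uncertainty set that decouples across states. This excludes the set that data naturally provide, the likelihood region. We show that, with nonnegative rewards and a terminal state, planning against the full likelihood region is exactly a concave entropy-regularized problem. In particular, there is no duality gap, a stationary policy is optimal among all history-dependent policies, and it can be approximated in polynomial time. We then show that the region need not grow with the environment. After two fictitious terminations are added at each state-action pair, the worst-case value of a fixed policy at radius $\delta$ exceeds its true value with probability at most $(1+\delta\log 3n)e^{1-\delta}$. This holds for every sample size $n$, every number of states and actions, and every discount factor. It yields an empirical Bernstein inequality for off-policy evaluation with the efficient variance and no burn-in condition.
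\end{abstract}

\section{Introduction}
A policy in Reinforcement Learning (RL) is computed from a model, and both parts of the model, the reward and the dynamics, are usually inaccurate. Regularization is the common remedy. For errors in the reward its effect is well understood: \citet{husain} showed that maximizing any concave function of the visitation distribution amounts to playing against an adversarial reward. That adversary may couple its choices across states in any convex way.

Errors in the dynamics are harder, since the return is neither convex nor concave in the transition kernel. Robust planning is tractable for \emph{rectangular} uncertainty sets, which give the adversary a separate budget at each state. For general convex sets, evaluating a policy is NP-hard and optimal policies may need memory \citep{wiesemann}. Unfortunately, the set of kernels whose log-likelihood is within $\delta$ of the maximum has one budget shared by all states. Since \citet{nilim}, the usual approach has been to enlarge this \emph{likelihood region} to a rectangular set, which lets the adversary spend the whole budget everywhere at once.

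There is also a statistical difficulty. The usual justification of a robust value is that the uncertainty set contains the true kernel. For the likelihood region this takes a radius of the order of the number of unknown probabilities. Asymptotic theory suggests that a constant radius should suffice for the value of one policy \citep{owen}, but it says nothing about a given sample from a large environment.

In this work we address both difficulties. The return is log-convex in the \emph{logarithms} of the transition probabilities, and the likelihood constraint is linear in them. The log-dynamics therefore act as an adversarial reward in an entropy-regularized problem. For the statistical question we prove an exponential inequality for one state-action pair with constant exactly one, so that it can be multiplied over any number of pairs without loss. Our contributions are
\begin{enumerate}
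\item An exact duality between entropy-regularized objectives and adversarial dynamics, for uncertainty sets that need not be rectangular (Theorem~\ref{thm:dual}).
\item An explicit regularizer for the likelihood region, and a polynomial-time algorithm for robust planning and evaluation over it (Theorem~\ref{thm:lik}).
\item A finite-sample guarantee that the robust value is a lower confidence bound, at a radius independent of the states, the actions and the discount factor (Theorem~\ref{thm:cert}).
\item An empirical Bernstein inequality for off-policy evaluation, and a guarantee for the learned policy (Corollaries~\ref{cor:bern} and~\ref{cor:learn}).
\end{enumerate}

\section{Preliminaries}
\paragraph{Reinforcement Learning}
Let $\cS$ and $\cA$ be finite sets of states and actions, and write $x=(s,a)$ for elements of $\cX=\cS\times\cA$. We are given an initial state $s_0$, a discount factor $\gamma\in(0,1)$ and a reward $r:\cX\to[0,r_{\max}]$. There is also a terminal state $\bot\notin\cS$, after which no reward is collected. A kernel $P$ assigns to each $x$ a distribution $P(\cdot\mid x)$ on $\bar\cS=\cS\cup\{\bot\}$. Policies may be randomized, and they may depend on the history unless we call them stationary. The return is
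\begin{align}\label{eq:paths}
J(\pi,P)=\sum_{t\ge0}\ \sum_{a_0,s_1,\dots,s_t,a_t}\gamma^t r(x_t)\prod_{k\le t}\pi(a_k\mid x_0,\dots,x_{k-1},s_k)\prod_{k<t}P(s_{k+1}\mid x_k),
\end{align}
where the states range over $\cS$. We write $\RL(P)=\max_\pi J(\pi,P)$, which a stationary policy attains. For stationary $\pi$, we denote the value function by $V$, with $V(\bot)=0$, and the discounted visitation measure by $d(x)=\sum_t\gamma^t\Pr(x_t=x)$.

\paragraph{The Likelihood Region}
Let $N(x,s')$ be nonnegative integer counts on $\cX\times\bar\cS$. Put $N(x)=\sum_{s'}N(x,s')$ and $\hat P(s'\mid x)=N(x,s')/N(x)$, with $\hat P(\bot\mid x)=1$ if $N(x)=0$.
\begin{definition}
For a radius $\delta>0$, let
\begin{align*}
D_N(P)=\sum_{x\in\cX}N(x)\KL\big(\hat P(\cdot\mid x),P(\cdot\mid x)\big),\qquad
L_\delta(\pi)=\min_{P:\,D_N(P)\le\delta}J(\pi,P).
\end{align*}
\end{definition}
Here $D_N(P)$ is the gap between the maximal log-likelihood and that of $P$, so $\{D_N\le\delta\}$ is the likelihood region. The adversary knows the policy and chooses one kernel for all time.

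\paragraph{Convex Analysis}
For a nonnegative array $m(x,y)$ with row sums $m(x)$, the conditional entropy is
\begin{align*}
H(m)=-\sum_{x,y}m(x,y)\log\frac{m(x,y)}{m(x)},
\end{align*}
where terms with $m(x,y)=0$ vanish. It is continuous, concave and positively homogeneous. Given a set of transitions $\cE\subseteq\cX\times\bar\cS$, a \emph{sub-kernel} is a vector $p\in(0,1]^{\cE}$ whose rows sum to at most one. We define $J(\pi,p)$ and $\RL(p)$ by sending the missing mass to $\bot$. A set $\cU$ of sub-kernels is \emph{log-convex} if $\{\log p:p\in\cU\}$ is convex. We use the minimax theorem of \citet{sion}: supremum and infimum commute for a continuous concave-convex function on a product of convex sets, one of which is compact.

\section{Related Work}
The duality of \citet{husain} concerns rewards, as does the non-rectangular theory of \citet{gadot}. For dynamics, \citet{eysenbach} show that maximum entropy RL with a logarithmic reward maximizes a lower bound on a robust objective, and \citet{derman} obtain value-dependent regularizers for rectangular sets. Rectangular problems are fixed points of sup-norm contractions \citep{iyengar,nilim}. Such fixed points can now be approximated in polynomial time, as \citet{fearnley} derives from work of OpenAI. This does not apply to the likelihood region, whose budget is shared.

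Other tractable models include those of \citet{mannor} and \citet{goyal}, and the $L_1$ balls of \citet{kumar}; see \citet{grandclement} for a survey. For likelihood regions, \citet{wiesemann} give conservative approximations. \citet{li21,li25} establish large-deviation optimality of such regions for long-run averages, and treat the resulting programs as nonconvex. To our knowledge, neither an exact convex formulation nor the optimality of stationary policies was known. Our terminal state is the fail-state assumption of \citet{panaganti}. Two ingredients of our duality are classical. One is the variational formula for the log-return \citep{dayan,toussaint,anantharam}. The other is the use of sub-stochastic kernels to obtain geometric programs, as in the verification of parametric models \citep{cubuktepe}.

On the statistical side, empirical likelihood calibrates the radius asymptotically \citep{owen,duchi}, and \citet{dai} apply it to off-policy evaluation. \citet{petrik} obtain sets smaller than confidence regions under a Bayesian prior. Finite-sample bounds based on importance sampling \citep{thomas} can be exponentially wide in the horizon. Those based on a model or a function class \citep{yin,duan,feng} involve its dimension or complexity through uniform concentration or burn-in conditions. We know of no earlier dimension-free finite-sample calibration of the likelihood region. Our proof borrows the tensorization of infimal convolutions from \citet{maurey}, the Herbst argument from the concentration literature \citep{boucheron}, and peeling from \citet{garivier}. Adding a zero to a nonnegative sample appears in \citet{gaffke}. The main new step is Lemma~\ref{lem:ratio}.

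\section{Dynamics Robust Reinforcement Learning}
Our objective is defined on visitation measures of trajectories that stop at the moment they collect a reward. Fix $\cE$, and add a stopping move $(x,\star)$ for each $x$ with $r(x)>0$. For a nonnegative array $\mu$ on $\cE$ and the stopping moves, write $\mu(x)$ for its row sums and $\mu(s)=\sum_a\mu((s,a))$. Let
\begin{align*}
\cK=\Big\{\mu\ge0:\ \mu(x,\bot)=0\ \ \forall x\in\cX,\quad \mu(s)=\mathbf 1_{s=s_0}+\sum_x\mu(x,s)\ \ \forall s\in\cS\Big\}.
\end{align*}
Summing the constraints gives $\sum_x\mu(x,\star)=1$. We assume that a positive reward is reachable from $s_0$ along $\cE$, so that $\cK$ is nonempty. Otherwise all the robust values below are zero.

Each $\mu\in\cK$ induces the stationary policy $\pi_\mu(a\mid s)=\mu((s,a))/\mu(s)$, taken uniform where $\mu(s)=0$. Set $\tilde r(x,\star)=\log r(x)$ and $\tilde r(e)=\log\gamma$ for $e\in\cE$. For a set $\cU$ of sub-kernels, we consider the concave objective
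\begin{align*}
R_\cU(\mu)=\langle\mu,\tilde r\rangle+H(\mu)-\Omega_\cU(\mu),\qquad
\Omega_\cU(\mu)=\max_{p\in\cU}\sum_{e\in\cE}\mu(e)\log\frac1{p(e)}.
\end{align*}
Unlike in the usual maximum entropy objective, the entropy here is that of the outcome of each action, and $\cK$ does not depend on a kernel.

\begin{theorem}\label{thm:dual}
For any nonempty compact log-convex set $\cU$ of sub-kernels,
\begin{align*}
\max_{\pi}\min_{p\in\cU}J(\pi,p)=\min_{p\in\cU}\RL(p)=\exp\Big(\max_{\mu\in\cK}R_\cU(\mu)\Big),
\end{align*}
where $\pi$ ranges over history-dependent policies. Moreover, $\min_{p\in\cU}J(\pi_\mu,p)\ge\exp R_\cU(\mu)$ for every $\mu\in\cK$. Hence, if $\mu^*$ and $p^*$ are optimal above, then $\pi_{\mu^*}$ is an optimal robust policy and is optimal for the dynamics $p^*$.
\end{theorem}
\begin{proof}[Proof sketch]
For fixed $p$, the number $\log\RL(p)$ is the value of an entropy-regularized problem over $\cK$ in which $\log p$ is added to the reward. The minimax theorem then moves the adversary inside. Full proofs are in Section~\ref{sec:proofs}.
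\end{proof}
No decoupling is assumed. For instance, $\cU$ may require probabilities at different states to be equal.

\paragraph{Planning against the Likelihood Region}
Now take $\cE=\{e:N(e)>0\}$. For $\mu\in\cK$ and $\lambda\ge0$ with $\mu\le\lambda N$ on $\cE$, define
\begin{align}\label{eq:program}
R(\mu,\lambda)=\langle\mu,\tilde r\rangle+H(\mu)+H(\lambda N-\mu)-\lambda H(N)-\lambda\delta,
\end{align}
where $\lambda N-\mu$ is an array on $\cE$. This function is jointly concave. For a stationary policy $\pi$, we also need the familiar convex penalty
\begin{align*}
\Omega_\pi(\mu)=\sum_s\mu(s)\KL\big(\pi_\mu(\cdot\mid s),\pi(\cdot\mid s)\big).
\end{align*}

\begin{theorem}\label{thm:lik}
For any $\delta>0$,
\begin{align*}
\max_\pi L_\delta(\pi)=\min_{P:\,D_N(P)\le\delta}\RL(P)=\exp\Big(\max_{\mu,\lambda}R(\mu,\lambda)\Big),
\end{align*}
and $\pi_{\mu^*}$ is optimal among history-dependent policies for any maximizer $(\mu^*,\lambda^*)$. For stationary $\pi$ with $J(\pi,\hat P)>0$,
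\begin{align*}
\log L_\delta(\pi)=\max_{\mu,\lambda}\big(R(\mu,\lambda)-\Omega_\pi(\mu)\big).
\end{align*}
Given rational inputs in binary, including $\gamma$, $\delta$ and $N$, one can compute both maxima to additive error $\epsilon$, and a stationary policy $\hat\pi$ with $L_\delta(\hat\pi)\ge e^{-\epsilon}\max_\pi L_\delta(\pi)$, in time polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}

The program splits the rescaled data $\lambda N$ into a part $\mu$ that carries the agent to a reward and a part that is left over. Apart from the stopping moves, its three entropies form a negative Jensen--Shannon divergence between the next-state distributions of the two parts. The regularizer thus charges the policy for relying on an unrepresentative portion of the data.

The terminal state is what makes the formula exact. In an environment without one, we can add it at a small cost.

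\begin{lemma}\label{lem:noterm}
Suppose that $N(x,\bot)=0$ and $N(x)\ge m\ge1$ for all $x$. Let $L^{\cS}_\delta(\pi)$ be the minimum of $J(\pi,P)$ over the kernels in the likelihood region that never terminate. For every policy $\pi$,
\begin{align*}
0\le L^{\cS}_\delta(\pi)-L_\delta(\pi)\le\frac{\gamma r_{\max}}{(1-\gamma)^2}\cdot\frac{\delta}{m}.
\end{align*}
\end{lemma}
So $\pi_{\mu^*}$ is also optimal for that problem up to order $\delta/m$, whereas the effect of robustness itself is typically of order $\sqrt{\delta/m}$.

\paragraph{Dimension-Free Certificates}
We now ask what the robust value says about the true kernel $P^\circ$. Fix integer quotas $n_x\ge0$ in advance, with total $n\ge1$. Transitions are drawn from $P^\circ$ by any rule, such as a simulator or a single trajectory of an adaptive agent. The counts $N$ are formed as follows.
\begin{quote}
At each pair $x$, keep the first $n_x$ observed successors and record any shortfall as transitions to $\bot$. Then add two more transitions to $\bot$.
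\end{quote}
For an offline data set of independent transitions, one can condition on the sampled pairs and take $n_x$ to be their multiplicities, so that nothing is discarded.

\begin{theorem}\label{thm:cert}
Let $\pi$ be a stationary policy that does not depend on the data. For every $\theta\ge0$,
\begin{align}\label{eq:mgf}
\E\exp\Big(\inf_P\big\{\theta J(\pi,P)+D_N(P)\big\}\Big)\le\exp\big(\theta J(\pi,P^\circ)\big).
\end{align}
Consequently, for every $\delta>0$,
\begin{align}\label{eq:tail}
\Pr\big(J(\pi,P^\circ)<L_\delta(\pi)\big)\le\eta(\delta):=(1+\delta\log3n)\,e^{1-\delta}.
\end{align}
\end{theorem}
\begin{proof}[Proof sketch]
We replace the rows of $P^\circ$ by reweighted empirical rows, one at a time. As a function of one row, the return is a constant plus a ratio of two expectations. Lemma~\ref{lem:ratio} proves \eqref{eq:mgf} for such ratios, so the replacements form a supermartingale. The convexity behind Theorem~\ref{thm:dual} then converts the penalty into a constraint.
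\end{proof}

The bound has the same form as the one used for a single coin by \citet{garivier}. For example, $\delta=9$ gives $95\%$ confidence for all $n\le10^6$, in every environment. By comparison, Wilks' theorem shows that a fully supported $P^\circ$ enters the region only when $\delta$ is about $|\cS|^2|\cA|/2$, for large samples. The certificate is thus valid at radii where the region almost never contains the truth.

\paragraph{Off-Policy Evaluation}
The robust value has an explicit lower bound. Let $\hat d$ and $\hat V$ be the visitation measure and value function of $\pi$ under $\hat P$, and set
\begin{align*}
\hat\sigma(\pi)^2=\gamma^2\sum_x\frac{\hat d(x)^2\Var_{\hat P(\cdot\mid x)}(\hat V)}{N(x)},\qquad
\hat b(\pi)=\gamma\|\hat V\|_\infty\max_x\frac{\hat d(x)}{N(x)}.
\end{align*}
\begin{corollary}\label{cor:bern}
For every stationary $\pi$ and every realization of the data,
\begin{align*}
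L_\delta(\pi)\ge B_\delta(\pi):=J(\pi,\hat P)-\sqrt{2\delta}\,\hat\sigma(\pi)-\delta\,\hat b(\pi).
\end{align*}
Hence a fixed stationary $\pi$ satisfies $J(\pi,P^\circ)\ge B_\delta(\pi)$ with probability at least $1-\eta(\delta)$.
\end{corollary}
Every term is computed from the data, and no behavior policy or coverage coefficient is needed. Suppose the quotas are filled and each $n_x/n$ has a positive limit. Then $n\hat\sigma^2$ converges to the asymptotic variance of the maximum likelihood estimator, which is the Cram\'er--Rao bound. Both $\hat b$ and the shift of $J(\pi,\hat P)$ caused by the fictitious terminations are $O(1/n)$. These lower-order terms do depend on the environment, and they are large when the relevant pairs have few samples. Only the width of the bound is affected by this.

\paragraph{Policy Learning}
A policy chosen from the data can be certified on held-out data by Theorem~\ref{thm:cert}. It can also be certified on the same data, at a radius that depends on the number of policy parameters.
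\begin{corollary}\label{cor:learn}
Let $(\mu^*,\lambda^*)$ maximize \eqref{eq:program}, and let $k\ge1$ be an integer. With probability at least $1-(k+1)^{|\cX|}\eta(\delta)$,
\begin{align*}
J(\pi_{\mu^*},P^\circ)+\frac{|\cA|r_{\max}}{k(1-\gamma)^2}\ \ge\ e^{R(\mu^*,\lambda^*)}\ \ge\ \sup_{\pi\ \mathrm{stationary}}B_\delta(\pi).
\end{align*}
\end{corollary}
A radius of order $|\cS||\cA|$, up to logarithms, therefore makes the optimal regularized objective a certificate for the true return of the regularized policy.

\section{Examples}
We first illustrate the cost of rectangularity. Consider a chain $s_0,\dots,s_h$ with reward one at $s_h$ and zero elsewhere. Each earlier state has $k$ actions, and the counts show each action advancing along the chain $m$ times out of $m$. Write $p_{ia}$ for the probabilities of advancing. By the inequality of arithmetic and geometric means, the uniform policy earns at least
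\begin{align*}
\gamma^h\prod_{i<h}\Big(\frac1k\sum_a p_{ia}\Big)\ge\gamma^h\Big(\prod_{i,a}p_{ia}\Big)^{1/k}\ge\gamma^he^{-\delta/(km)}
\end{align*}
throughout the likelihood region. This is optimal, since the adversary can scale all the rows at $s_0$ by $e^{-\delta/(km)}$. A deterministic policy secures only $\gamma^he^{-\delta/m}$. Over the smallest state-action rectangular set containing the region, every policy has value $\gamma^he^{-h\delta/m}$. The exponent is then $hk$ times too large, and the benefit of randomizing disappears.

The second example shows that Theorem~\ref{thm:cert} is false without fictitious terminations. Take $h=1$ and the uniform policy. Suppose each action advances with probability $1/2$, terminates otherwise, and is sampled once. If $Z\ge1$ of the samples advance, the raw counts give
\begin{align*}
L_\delta(\pi)=\frac{\gamma Z}{k}e^{-\delta/Z}\ge\frac{\gamma(Z-\delta)}{k}.
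\end{align*}
This exceeds the true value $\gamma/2$ whenever $Z>k/2+\delta$. For any $\delta=o(\sqrt k)$, that event has probability tending to $1/2$ as $k\to\infty$.

\section{Conclusion}
The correspondence between regularization and robustness extends from rewards to dynamics, and it covers the likelihood region without any rectangular enlargement. The resulting value is computable in polynomial time and certifies a policy at a radius that does not grow with the environment. Our results concern finite spaces. We have not settled the complexity of exact planning without a terminal state, where Lemma~\ref{lem:noterm} gives only an approximation. We also do not know whether one fictitious termination would suffice in Theorem~\ref{thm:cert}.

\begin{thebibliography}{99}\small
\bibitem[Anantharam and Borkar(2017)]{anantharam} V. Anantharam and V. Borkar. A variational formula for risk-sensitive reward. \emph{SIAM J. Control Optim.}, 2017.
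\bibitem[Boucheron et~al.(2013)]{boucheron} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Cubuktepe et~al.(2017)]{cubuktepe} M. Cubuktepe et al. Sequential convex programming for the efficient verification of parametric MDPs. \emph{TACAS}, 2017.
\bibitem[Dai et~al.(2020)]{dai} B. Dai et al. CoinDICE: Off-policy confidence interval estimation. \emph{NeurIPS}, 2020.
\bibitem[Dayan and Hinton(1997)]{dayan} P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. \emph{Neural Computation}, 1997.
\bibitem[Derman et~al.(2021)]{derman} E. Derman, M. Geist and S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. \emph{NeurIPS}, 2021.
\bibitem[Duan et~al.(2020)]{duan} Y. Duan, Z. Jia and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. \emph{ICML}, 2020.
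\bibitem[Duchi et~al.(2021)]{duchi} J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Math. Oper. Res.}, 2021.
\bibitem[Eysenbach and Levine(2022)]{eysenbach} B. Eysenbach and S. Levine. Maximum entropy RL (provably) solves some robust RL problems. \emph{ICLR}, 2022.
\bibitem[Fearnley(2026)]{fearnley} J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
\bibitem[Feng et~al.(2021)]{feng} Y. Feng, Z. Tang, N. Zhang and Q. Liu. Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. \emph{ICLR}, 2021.
\bibitem[Gadot et~al.(2024)]{gadot} U. Gadot et al. Solving non-rectangular reward-robust MDPs via frequency regularization. \emph{AAAI}, 2024.
\bibitem[Gaffke(2005)]{gaffke} N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.}, 2005.
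\bibitem[Garivier and Capp\'e(2011)]{garivier} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.
\bibitem[Goyal and Grand-Cl\'ement(2023)]{goyal} V. Goyal and J. Grand-Cl\'ement. Robust Markov decision processes: Beyond rectangularity. \emph{Math. Oper. Res.}, 2023.
\bibitem[Grand-Cl\'ement(2026)]{grandclement} J. Grand-Cl\'ement. Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672, 2026.
\bibitem[Gr\"otschel et~al.(1988)]{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Husain et~al.(2021)]{husain} H. Husain, K. Ciosek and R. Tomioka. Regularized policies are reward robust. \emph{AISTATS}, 2021.
\bibitem[Iyengar(2005)]{iyengar} G. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 2005.
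\bibitem[Kumar et~al.(2025)]{kumar} N. Kumar et al. Dual formulation for non-rectangular $L_p$ robust Markov decision processes. arXiv preprint, 2025.
\bibitem[Li et~al.(2021)]{li21} M. Li, T. Sutter and D. Kuhn. Distributionally robust optimization with Markovian data. \emph{ICML}, 2021.
\bibitem[Li et~al.(2025)]{li25} M. Li, D. Kuhn and T. Sutter. Towards optimal offline reinforcement learning. arXiv preprint, 2025.
\bibitem[Mannor et~al.(2016)]{mannor} S. Mannor, O. Mebel and H. Xu. Robust MDPs with $k$-rectangular uncertainty. \emph{Math. Oper. Res.}, 2016.
\bibitem[Maurey(1991)]{maurey} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1991.
\bibitem[Nilim and El~Ghaoui(2005)]{nilim} A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.}, 2005.
\bibitem[Owen(2001)]{owen} A. Owen. \emph{Empirical Likelihood}. Chapman and Hall, 2001.
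\bibitem[Panaganti et~al.(2022)]{panaganti} K. Panaganti, Z. Xu, D. Kalathil and M. Ghavamzadeh. Robust reinforcement learning using offline data. \emph{NeurIPS}, 2022.
\bibitem[Petrik and Russel(2019)]{petrik} M. Petrik and R. Russel. Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. \emph{NeurIPS}, 2019.
\bibitem[Sion(1958)]{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem[Thomas et~al.(2015)]{thomas} P. Thomas, G. Theocharous and M. Ghavamzadeh. High-confidence off-policy evaluation. \emph{AAAI}, 2015.
\bibitem[Toussaint and Storkey(2006)]{toussaint} M. Toussaint and A. Storkey. Probabilistic inference for solving discrete and continuous state Markov decision processes. \emph{ICML}, 2006.
\bibitem[Wiesemann et~al.(2013)]{wiesemann} W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. \emph{Math. Oper. Res.}, 2013.
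\bibitem[Yin and Wang(2020)]{yin} M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. \emph{AISTATS}, 2020.
\end{thebibliography}

\clearpage
\section{Proofs of Main Results}\label{sec:proofs}
We begin with two technical results. The first is the variational formula for the log-return. For $\mu\in\cK$ and a sub-kernel $p$, write
\begin{align*}
\Phi(\mu,p)=\langle\mu,\tilde r\rangle+H(\mu)+\sum_{e\in\cE}\mu(e)\log p(e),
\end{align*}
so that $R_\cU(\mu)=\min_{p\in\cU}\Phi(\mu,p)$.

\begin{lemma}\label{lem:var}
For every stationary $\pi$, sub-kernel $p$ and $\mu\in\cK$, we have $\log J(\pi,p)\ge\Phi(\mu,p)-\Omega_\pi(\mu)$. If $J(\pi,p)>0$, some $\mu\in\cK$ gives equality.
\end{lemma}
\begin{proof}
We may assume $\Omega_\pi(\mu)<\infty$. Let $V_\epsilon$ be the value function for the reward $r+\epsilon$, which is positive on $\cS$ for $\epsilon>0$. Put $g(x,\star)=r(x)$ and $g(x,s')=\gamma p(x,s')V_\epsilon(s')$. The Bellman equation gives $V_\epsilon(s)\ge\sum_{a,y}\pi(a\mid s)g(x,y)$. When $\mu(s)>0$, Jensen's inequality with weights $\mu(x,y)/\mu(s)$ yields
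\begin{align}\label{eq:jensen}
\mu(s)\log V_\epsilon(s)\ge\sum_{a,y}\mu(x,y)\log\frac{\mu(s)\pi(a\mid s)g(x,y)}{\mu(x,y)}.
\end{align}
Summed over $s$, the right side equals
\begin{align*}
\Phi(\mu,p)-\Omega_\pi(\mu)+\sum_{x}\sum_{s'\in\cS}\mu(x,s')\log V_\epsilon(s').
\end{align*}
The constraints of $\cK$ cancel all the value terms except $\log V_\epsilon(s_0)$ on the left. Letting $\epsilon\to0$ proves the inequality.

For equality, take $\epsilon=0$, $J=J(\pi,p)$ and $\mu(x,y)=d(x)g(x,y)/J$. With $d(s)=\sum_ad((s,a))$, we have $\mu(s)=d(s)V(s)/J$. Multiplying the identity $d(s)=\mathbf 1_{s=s_0}+\gamma\sum_xd(x)p(x,s)$ by $V(s)/J$ shows that $\mu\in\cK$. Every fraction with positive weight in \eqref{eq:jensen} now equals $V(s)>0$, so equality holds throughout.
\end{proof}

The second result is the inequality for one state-action pair.

\begin{lemma}\label{lem:ratio}
Let $(f_i,c_i)$, $1\le i\le m$, be independent copies of a random pair $(f,c)$ that takes finitely many values in $[0,\infty)\times[0,1]$, with $\E c>0$. Set $(f_i,c_i)=(0,1)$ for $i=m+1,m+2$. For $\theta\ge0$, define
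\begin{align*}
\log W(\theta)=\min_{w\in(0,\infty)^{m+2}}\left\{\theta\,\frac{\sum_iw_if_i}{\sum_iw_ic_i}+\sum_i(w_i-1-\log w_i)\right\}.
\end{align*}
Then every minimizer has $\sum_iw_i=m+2$, and $\E W(\theta)\le\exp(\theta\,\E f/\E c)$.
\end{lemma}
\begin{proof}
Steps 1 to 4 are deterministic. In them we absorb $\theta$ into the $f_i$.

\medskip\noindent\emph{Step 1: a saddle point.}
A minimizer exists, since the ratio is nonnegative and $w-1-\log w$ diverges at $0$ and $\infty$. Fix a minimizer $w$ and put
\begin{align*}
T=\sum_iw_ic_i,\qquad \xi=\frac{\sum_iw_if_i}{T^2},\qquad \alpha_i=\frac{w_if_i}{T},\qquad\beta_i=w_ic_i.
\end{align*}
Thus $\sum_i\beta_i=T$ and $\sum_i\alpha_i=\xi T$. The first-order conditions are
\begin{align}\label{eq:foc}
1/w_i=1-\xi c_i+f_i/T.
\end{align}
Multiplying by $w_i$ and summing gives $\sum_iw_i=m+2$. The two added points show that $0\le\xi<1$. Each of them has $\alpha_i=0$ and $\beta_i=\omega:=1/(1-\xi)$, so $T\ge2\omega$. By \eqref{eq:foc} we have $w_i(1-\xi c_i)=1-\alpha_i$, and hence
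\begin{align}\label{eq:ab}
0\le\alpha_i<1,\qquad 0\le\beta_i\le\omega(1-\alpha_i).
\end{align}
For $z\in[0,1)$ and $t>0$, let
\begin{align*}
\phi(z,t)=zt+\sum_i\log(1-zc_i+f_i/t).
\end{align*}
Then $\log W=\phi(\xi,T)$. The function $\phi$ is concave in $z$ and convex in $\log t$. Its derivatives in these variables at $(\xi,T)$ are $T-\sum_i\beta_i=0$ and $\xi T-\sum_i\alpha_i=0$. Therefore
\begin{align}\label{eq:saddle}
\phi(z,T)\le\log W\le\phi(\xi,t)\qquad\text{for all } z\in[0,1),\ t>0.
\end{align}

\medskip\noindent\emph{Step 2: deleting one point.}
Fix $j\le m$. Let primes denote the same objects for the list with point $j$ deleted, using any minimizer. We claim that
\begin{align}\label{eq:T}
T-\tfrac43\omega\le T'\le T.
\end{align}
In this step all sums run over $i\ne j$. Put $u=1-T'/T$ and $v=\xi'-\xi$. Subtracting the two versions of \eqref{eq:foc} and multiplying by $w_iw_i'$ gives
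\begin{align}\label{eq:diff}
w_i-w_i'=w_i(u\alpha_i'-v\beta_i').
\end{align}
Define
\begin{align*}
A&=\xi T+\xi'T'-\sum\alpha_i\alpha_i', & B&=\sum(1-\alpha_i)\beta_i',\\
C&=\sum\beta_i\beta_i', & M&=\sum\beta_i\alpha_i'.
\end{align*}
Multiplying \eqref{eq:diff} by $c_i$ and summing gives $uT-\beta_j=uM-vC$. Multiplying it by $f_i/T$ and summing gives
\begin{align*}
\xi T-\alpha_j-(1-u)\xi'T'=u\sum\alpha_i\alpha_i'-v\sum\alpha_i\beta_i'.
\end{align*}
Since $\xi T-\xi'T'=u\xi T-vT'$, these two equations read
\begin{align*}
u(T-M)+vC=\beta_j,\qquad uA-vB=\alpha_j.
\end{align*}
Eliminating $v$, we find
\begin{align}\label{eq:u}
u\big[(T-M)B+AC\big]=\beta_jB+\alpha_jC.
\end{align}
By \eqref{eq:ab}, we have $0<B\le T'$ and $C\le\omega B$. The right side of \eqref{eq:u} therefore lies in $[0,\omega B]$. Each of $\xi T$ and $\xi'T'$ is at least $\sum\alpha_i\alpha_i'$, and hence so is $A$. By the Cauchy--Schwarz inequality,
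\begin{align*}
M^2=\frac{\big(\sum w_iw_i'c_if_i\big)^2}{T'^2}\le\frac{\big(\sum w_iw_i'c_i^2\big)\big(\sum w_iw_i'f_i^2\big)}{T'^2}=\frac{T}{T'}\,C\sum\alpha_i\alpha_i'\le\frac TB\,AC.
\end{align*}
The bracket in \eqref{eq:u} is thus at least $B(T-M+M^2/T)\ge\frac34BT$. It follows that $0\le uT\le\frac43\omega$, which is \eqref{eq:T}.

\medskip\noindent\emph{Step 3: a lower bound after deletion.}
We have $\phi'(\xi,T)=\log(Ww_j)$. The convex function $y\mapsto\phi'(\xi,e^y)$ has slope $\xi T-\sum_{i\ne j}\alpha_i=\alpha_j\le1$ at $y=\log T$. Using \eqref{eq:saddle} for the shorter list, and $T'\le T$,
\begin{align*}
\log W'\ge\phi'(\xi,T')\ge\log(Ww_j)+\log(T'/T).
\end{align*}
Writing $W_{-j}$ and $T_{-j}$ for $W'$ and $T'$, we have shown that
\begin{align}\label{eq:low}
Ww_j/T\le W_{-j}/T_{-j}.
\end{align}

\medskip\noindent\emph{Step 4: an upper bound on average.}
The other half of \eqref{eq:saddle}, together with $T=\sum_i\beta_i$, gives
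\begin{align*}
\log W'\le\phi'(\xi',T)=\log(Ww_j)+v\beta_j+\sum_{i\ne j}\big(\log(1-v\beta_i)+v\beta_i\big).
\end{align*}
If $v\le0$, the terms after $\log(Ww_j)$ are nonpositive. If $v>0$, their sum is at most
\begin{align*}
v\beta_j-\frac{v^2}2\sum_{i\ne j}\beta_i^2\le\frac{\beta_j^2}{2\sum_{i\ne j}\beta_i^2}\le\frac{\kappa_j}2,\qquad\text{where }\ \kappa_j=\frac{\beta_j^2}{\omega^2+\sum_{i\le m}\beta_i^2}.
\end{align*}
The last inequality holds because the two added points contribute $2\omega^2$ and $\beta_j\le\omega$. Note that $\sum_{j\le m}\kappa_j\le1$. For $\kappa\in[0,1]$, convexity gives $e^{\kappa/2}\le1+(\sqrt e-1)\kappa\le1+\frac23\kappa$. Hence
\begin{align*}
\sum_{j\le m}c_jW_{-j}\le W\sum_{j\le m}\beta_j\big(1+\tfrac23\kappa_j\big)\le W\big(T-2\omega+\tfrac23\omega\big)=W\big(T-\tfrac43\omega\big).
\end{align*}
Since $T_{-j}\ge T-\frac43\omega>0$ by \eqref{eq:T}, we conclude that
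\begin{align}\label{eq:up}
\sum_{j\le m}c_jW_{-j}/T_{-j}\le W.
\end{align}

\medskip\noindent\emph{Step 5: a differential inequality.}
We now restore $\theta$, and fix one minimizer for each $\theta$ and each possible list. The function $\log W(\theta)$ is concave and nondecreasing, and lies between $0$ and a constant multiple of $\theta$. It is therefore Lipschitz. At almost every $\theta$ its derivative is $\sum_jw_jf_j/T$. The ratio $W_{-j}/T_{-j}$ is independent of $(f_j,c_j)$, and all expectations are finite sums. So \eqref{eq:low} and \eqref{eq:up} give, for almost every $\theta$,
\begin{align*}
\frac{d}{d\theta}\E W\le\E\sum_{j\le m}f_j\frac{W_{-j}}{T_{-j}}=\frac{\E f}{\E c}\,\E\sum_{j\le m}c_j\frac{W_{-j}}{T_{-j}}\le\frac{\E f}{\E c}\,\E W.
\end{align*}
Integrating from $W(0)=1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}
Since $\Omega_{\pi_\mu}(\mu)=0$, Lemma~\ref{lem:var} gives $\log J(\pi_\mu,p)\ge\Phi(\mu,p)$. Minimizing over $p$ proves the stated bound for $\pi_\mu$. Next, apply the equality case of the lemma to an optimal stationary policy for $p$. As $\Omega_\pi\ge0$, we obtain $\log\RL(p)=\max_{\mu\in\cK}\Phi(\mu,p)$.

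The function $\Phi$ is continuous, concave in $\mu$ and affine in $\log p$, which ranges over a compact convex set. Hence
\begin{align*}
\sup_\mu R_\cU(\mu)&\le\sup_\pi\min_{p\in\cU}\log J(\pi,p)\le\min_{p\in\cU}\log\RL(p)\\
&=\min_{p\in\cU}\sup_\mu\Phi(\mu,p)=\sup_\mu R_\cU(\mu),
\end{align*}
where the last step is the minimax theorem.

To see that the supremum is attained, apply Lemma~\ref{lem:var} to $\pi_\mu$ with discount factor $\sqrt\gamma$. This gives
\begin{align*}
\Phi(\mu,p)\le\log\frac{r_{\max}}{1-\sqrt\gamma}+\frac{\log\gamma}2\sum_{e\in\cE}\mu(e).
\end{align*}
The continuous function $R_\cU$ therefore has compact superlevel sets in $\cK$. Finally, $J(\pi_{\mu^*},p^*)\ge\exp R_\cU(\mu^*)=\RL(p^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:lik}}
\emph{Reduction to sub-kernels.}
For a sub-kernel $p$ on $\cE=\{N>0\}$, put
\begin{align*}
D(p)=-H(N)-\sum_{e\in\cE}N(e)\log p(e),\qquad \cU=\{p:D(p)\le\delta\}.
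\end{align*}
This set contains the restriction of $\hat P$ to $\cE$. It is log-convex, since $D$ is affine in $\log p$ and the row sums are convex in $\log p$. It is compact, since each $p\in\cU$ satisfies
\begin{align}\label{eq:plower}
\prod_{e\in\cE}p(e)\ge e^{-H(N)-\delta}.
\end{align}

If $D_N(P)\le\delta$, the restriction of $P$ to $\cE$ lies in $\cU$. By \eqref{eq:paths}, it gives every policy a return no larger than $P$ does. Conversely, sending the missing mass of $p\in\cU$ to $\bot$ gives a kernel with the same returns and with $D_N\le\delta$. So $\cU$ and the likelihood region give the same robust value to every policy, and the same minimum of $\RL$.

\medskip\noindent\emph{The regularizer.}
Fix $\mu\in\cK$. Since $D(\hat P)=0<\delta$, Slater's condition holds. Lagrangian duality in the variable $\log p$ gives
\begin{align*}
-\Omega_\cU(\mu)=\max_{\lambda\ge0}\Big\{\inf_p\sum_{e\in\cE}\big(\lambda N(e)-\mu(e)\big)\log\frac1{p(e)}-\lambda H(N)-\lambda\delta\Big\},
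\end{align*}
where $p$ ranges over all sub-kernels. If $\mu(e)>\lambda N(e)$ for some $e$, the infimum is $-\infty$. Otherwise it equals $H(\lambda N-\mu)$, by Gibbs' inequality in each row. Thus $R_\cU(\mu)=\max_\lambda R(\mu,\lambda)$, and the first claim follows from Theorem~\ref{thm:dual}.

For a fixed $\pi$, Lemma~\ref{lem:var} gives $\log J(\pi,p)=\max_\mu(\Phi(\mu,p)-\Omega_\pi(\mu))$. We may restrict $\mu$ to the face of $\cK$ on which $\mu((s,a))=0$ whenever $\pi(a\mid s)=0$. There $\Omega_\pi$ is continuous, convex and nonnegative. The same minimax and attainment arguments prove the formula for $L_\delta(\pi)$.

\medskip\noindent\emph{Computation.}
Call a number \emph{short} if it is a positive rational computable from the input in polynomial time. Take a shortest path in $\cE$ from $s_0$ to a positive reward, using only actions supported by $\pi$ in the evaluation problem. Its transitions are distinct. By \eqref{eq:plower}, the optimal value of the program is therefore at least minus a short number. On the other hand, evaluating the Lagrangian at $\hat P$ gives
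\begin{align*}
R(\mu,\lambda)\le\Phi(\mu,\hat P)-\lambda\delta\le\log\frac{r_{\max}}{1-\gamma}-\lambda\delta.
\end{align*}
We may thus bound $\lambda$ by a short number. The feasible set is then a rational polytope $\mathcal D$ with a description of polynomial size. Linear programming finds coordinates on its affine hull and a ball of short radius inside it.

The objective is a sum of terms $\pm t\log t$, with $t$ a linear form, and linear terms whose coefficients can be evaluated to any precision in polynomial time. So it can itself be evaluated in this way, and its absolute value on $\mathcal D$ is at most a short number $B_0$. The part of its hypograph above height $-B_0-2$ is a convex body with known inner and outer balls of short radii, and with a polynomial-time weak membership test.

For such a body, the ellipsoid method solves weak linear optimization in time polynomial in the encoding length and the logarithm of the inverse accuracy \citep[Section~4.3]{gls}. Moving its output slightly towards the center of the inner ball makes it exactly feasible. This yields a rational $\epsilon$-optimal pair $(\mu,\lambda)$. In the planning problem, Theorem~\ref{thm:dual} then gives $L_\delta(\pi_\mu)\ge e^{R(\mu,\lambda)}\ge e^{-\epsilon}\max_\pi L_\delta(\pi)$. \qed

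\subsection{Proof of Lemma~\ref{lem:noterm}}
The first inequality is immediate. For the second, let $D_N(P)\le\delta$, and let $P'$ be $P$ with each row conditioned on $\cS$. Then
\begin{align*}
D_N(P)=D_N(P')-\sum_xN(x)\log\big(1-P(\bot\mid x)\big).
\end{align*}
So $D_N(P')\le\delta$, and $P(\bot\mid x)\le\delta/m$ for every $x$. Couple the two processes until $P$ terminates. This has happened by time $t$ with probability at most $t\delta/m$. Hence
\begin{align*}
J(\pi,P')-J(\pi,P)\le\sum_{t\ge0}\gamma^tr_{\max}\frac{t\delta}m=\frac{\gamma r_{\max}}{(1-\gamma)^2}\cdot\frac\delta m.\tag*{\qed}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:cert}}
We may generate the data by drawing in advance, for each $x$, an independent sequence of i.i.d.\ samples from $P^\circ(\cdot\mid x)$, and revealing the next entry whenever $x$ is played. Let the \emph{list} of $x$ consist of its first $n_x$ entries, revealed or not, followed by two copies of $\bot$. The lists take finitely many values, so no measurability questions arise.

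\medskip\noindent\emph{The return as a function of one row.}
Fix a pair $x$ and all the other rows of a kernel $P$. Let $\tau$ be the first time $x$ is played, with $\tau=\infty$ if it never is. Starting from $s$, define
\begin{align*}
h(s)=\E\sum_{t\le\tau}\gamma^tr(x_t),\qquad g(s)=\E\gamma^\tau,\qquad h(\bot)=g(\bot)=0.
\end{align*}
These do not depend on the row of $x$. Let $\rho=\gamma\sum_{s'}P(s'\mid x)V(s')$. Since $\pi$ is stationary, $V=h+g\rho$. Substituting this in the definition of $\rho$ and solving gives
\begin{align}\label{eq:row}
J(\pi,P)=h(s_0)+g(s_0)\,\frac{\sum_{s'}P(s'\mid x)f(s')}{\sum_{s'}P(s'\mid x)c(s')},\qquad f=\gamma h,\quad c=1-\gamma g.
\end{align}
Here $f\ge0$, $1-\gamma\le c\le1$, and $(f(\bot),c(\bot))=(0,1)$.

\medskip\noindent\emph{Proof of \eqref{eq:mgf}.}
Order the pairs and start from $P^0=P^\circ$. At step $k$, let $x$ be the $k$th pair and $y_1,\dots,y_{n_x+2}$ its list. Form $h,g,f,c$ from $P^{k-1}$. They depend only on the earlier lists, and the row of $x$ in $P^{k-1}$ is still the true one.

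Let $w$ be a minimizer in Lemma~\ref{lem:ratio} for the points $(f(y_i),c(y_i))$ and the parameter $\theta g(s_0)$. Obtain $P^k$ from $P^{k-1}$ by letting the row of $x$ put mass $w_i/(n_x+2)$ on each $y_i$. Set $\ell_k=-\sum_i\log w_i$. By \eqref{eq:row} and Lemma~\ref{lem:ratio}, conditionally on the earlier lists,
\begin{align*}
\E\exp\big(\theta J(\pi,P^k)+\ell_k\big)=e^{\theta h(s_0)}\,\E W\big(\theta g(s_0)\big)\le\exp\big(\theta J(\pi,P^{k-1})\big).
\end{align*}
Iterating over all pairs gives
\begin{align*}
\E\exp\Big(\theta J(\pi,P^{|\cX|})+\sum_k\ell_k\Big)\le\exp\big(\theta J(\pi,P^\circ)\big).
\end{align*}

Now change every unrevealed entry to $\bot$, keeping its weight, and call the resulting kernel $P$. By \eqref{eq:paths}, $J(\pi,P)\le J(\pi,P^{|\cX|})$. The modified lists have exactly the counts $N$. When $N(x,s')>0$, the ratio $P(s'\mid x)/\hat P(s'\mid x)$ is the average weight of the entries equal to $s'$ in the list of $x$. Concavity of the logarithm therefore gives $D_N(P)\le\sum_k\ell_k$. This proves \eqref{eq:mgf}.

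\medskip\noindent\emph{Proof of \eqref{eq:tail}.}
Let $G(P)$ be $J(\pi,P)$ without the constant term $t=0$ of \eqref{eq:paths}, and put $G^\circ=G(P^\circ)$. If $G^\circ=0$, then $G(\hat P)=0$ almost surely, since every transition of $\hat P$ into $\cS$ is possible under $P^\circ$. The event in \eqref{eq:tail} then has probability zero. So assume $G^\circ>0$, and for $u>0$ and $\theta\ge0$ define
\begin{align*}
K(u)=\inf\{D_N(P):G(P)\le u\},\qquad F(\theta)=\inf_P\{\theta G(P)+D_N(P)\}.
\end{align*}
The function $K$ is nonincreasing, and it has two further properties.

First, take $t\in(0,1]$, multiply every row of $P$ by $t$, and send the remaining mass to $\bot$. This multiplies $G$ by at most $t$. It adds at most $(n_x+2)\log(1/t)$ to $D_N$ for each pair with $n_x\ge1$, and does not increase the terms with $n_x=0$. Applying this to $\hat P$ shows that $K$ is finite. In general it gives
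\begin{align}\label{eq:scale}
K(tu)\le K(u)+3n\log(1/t).
\end{align}

Second, $K$ is convex. Given kernels $P_0,P_1$ and $t\in(0,1)$, take the entrywise geometric mean $P_0^{1-t}P_1^t$ and send its missing mass to $\bot$. For this kernel, $D_N$ is at most $(1-t)D_N(P_0)+tD_N(P_1)$. The same bound holds for $G$, by the inequality of arithmetic and geometric means applied to each term of \eqref{eq:paths}.

Suppose now that $J(\pi,P^\circ)<L_\delta(\pi)$, so that $K(G^\circ)\ge\delta$. Let $-\theta^*\le0$ be a subgradient of $K$ at $G^\circ$. For any $P$ and any $u>G(P)$, we have $D_N(P)\ge K(u)\ge\delta-\theta^*(u-G^\circ)$. Hence
\begin{align*}
F(\theta^*)-\theta^*G^\circ\ge\delta.
\end{align*}
Letting $t\to1$ in \eqref{eq:scale} shows that $\theta^*G^\circ\le3n$.

Consider the deterministic grid $\theta_k=e^{k/\delta}/G^\circ$, for integers $0\le k\le\delta\log3n$. We claim that $F(\theta_k)-\theta_kG^\circ\ge\delta-1$ at some grid point. If $\theta^*\le\theta_0$, this holds for $k=0$, since $F$ is nondecreasing and $\theta_0G^\circ=1$. Otherwise some $k$ has $e^{-1/\delta}\le\theta_k/\theta^*\le1$. The function $F(\theta)-\theta G^\circ$ is concave and vanishes at $0$, so its value at $\theta_k$ is at least $\delta e^{-1/\delta}\ge\delta-1$.

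By \eqref{eq:mgf} and Markov's inequality, each grid point has this property with probability at most $e^{1-\delta}$. A union bound over at most $1+\delta\log3n$ points finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:bern}}
Let $D_N(P)\le\delta$. Write $\hat\E_x$ for expectation under $\hat P(\cdot\mid x)$, and put $w_x=P(\cdot\mid x)/\hat P(\cdot\mid x)$ on its support, so that $\hat\E_xw_x\le1$. In \eqref{eq:paths}, discard the paths that are impossible under $\hat P$. On each remaining path, bound the likelihood ratio below by one plus its logarithm. Collecting the terms for each transition gives
\begin{align*}
J(\pi,P)\ge J(\pi,\hat P)+\gamma\sum_x\hat d(x)\,\hat\E_x\big[\hat V\log w_x\big].
\end{align*}
Take $\theta>0$ with $\theta\hat b<1$, and let $Y_x=1-\theta\gamma\hat d(x)\hat V/N(x)$, so that $Y_x\ge1-\theta\hat b$. Then
\begin{align*}
\theta J(\pi,P)+D_N(P)\ge\theta J(\pi,\hat P)-\sum_xN(x)\,\hat\E_x[Y_x\log w_x].
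\end{align*}
Gibbs' inequality, followed by Taylor's theorem for $y\log y$, gives
\begin{align*}
\hat\E_x[Y_x\log w_x]\le\hat\E_x\Big[Y_x\log\frac{Y_x}{\hat\E_xY_x}\Big]\le\frac{\Var_{\hat P(\cdot\mid x)}(Y_x)}{2(1-\theta\hat b)}.
\end{align*}
Writing $1/\theta=\hat b+z$ with $z>0$, we obtain
\begin{align*}
J(\pi,P)\ge J(\pi,\hat P)-\frac\delta\theta-\frac{\theta\hat\sigma^2}{2(1-\theta\hat b)}=J(\pi,\hat P)-\delta\hat b-\delta z-\frac{\hat\sigma^2}{2z}.
\end{align*}
Taking the supremum over $z$ proves the first claim. The second follows from Theorem~\ref{thm:cert}. \qed

\subsection{Proof of Corollary~\ref{cor:learn}}
At most $(k+1)^{|\cX|}$ stationary policies have all their probabilities in $\frac1k\mathbb Z$. By Theorem~\ref{thm:cert}, with the stated probability, each such policy $\pi'$ satisfies $J(\pi',P^\circ)\ge L_\delta(\pi')$. One of them is within total variation distance $|\cA|/(2k)$ of $\pi_{\mu^*}$ at every state. Coupling the actions shows that, under any kernel, the two returns differ by at most
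\begin{align*}
\sum_{t\ge0}\gamma^tr_{\max}\frac{(t+1)|\cA|}{2k}=\frac{|\cA|r_{\max}}{2k(1-\gamma)^2}.
\end{align*}
Apply this once under $P^\circ$ and once inside $L_\delta$. Since $L_\delta(\pi_{\mu^*})=e^{R(\mu^*,\lambda^*)}$ by Theorem~\ref{thm:lik}, the first inequality follows. The second follows from the optimality of $\pi_{\mu^*}$ and Corollary~\ref{cor:bern}. \qed

\end{document}
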